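\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\uH}{\underline H}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Two-scale pointwise adaptation for robust and\\ quantile regression with arbitrary unknown noise}
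\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-asymptotic oracle inequality for pointwise robust and quantile regression is proved which holds for every law of the i.i.d.\ errors. The estimator does not know this law. It aligns small cells of the design by tests with a learnt score function and uses the robust contrast only to centre the aligned data on a larger window. The risk bound of Rei{\ss}, Rozenholc and Cuenod is recovered when the two scales coincide. With two scales, the local error of the M-estimator is replaced by a Hellinger-type modulus, which is shown to be necessary for every noise law, even a known one. For irregular densities the rates improve by a power of the sample size, without symmetry or shape constraints. We also find the exact smoothness up to which the known-noise rate remains attainable.
\end{abstract}

\noindent{\sl Mathematics Subject Classification.} Primary 62G08; secondary 62G20, 62G35, 62C20.

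\section{Introduction}

Suppose that we observe
\[ Y_i=g(x_i)+\eps_i,\qquad i=1,\dots,n,\]
at deterministic points $x_i\in\mathcal X=[0,1)^d$, where the $\eps_i$ are independent copies of a variable $\eps$ with unknown law $P$. The level of $g$ is fixed by a convex contrast $\rho\ge0$, in the sense that $t=0$ minimises $\E[\rho(\eps-t)-\rho(\eps)]$. Median, quantile and Huber regression are the main instances. The target is $\theta=g(x)$ at a given point $x$, and the risk is $\|\hat\theta-\theta\|_r=\E[|\hat\theta-\theta|^r]^{1/r}$ with $r\ge1$.

Rei{\ss}, Rozenholc and Cuenod (2009) select among the M-estimators $\tilde\theta_k$ on nested neighbourhoods $U_0\subset\dots\subset U_K$ of $x$. Let $N_k$ be the number of design points in $U_k$, let $V_k(g)$ be the oscillation of $g$ on $U_k$, and let $s_k$ be the risk of $\tilde\theta_k$ under pure noise. For geometrically growing $N_k$ their main theorem gives a risk of order $z_ks_k$ as long as $V_k(g)\le z_ks_k$. The critical values $z_k$ are calibrated from $P$ and are typically of order $\sqrt{\log n}$. For H\"older smoothness $s\le1$ this leads to the rate $(\log n/n)^{s/(2s+d)}$.

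In that bound a single window has to follow the shape of $g$ and to locate the centre of the noise. We separate the two tasks. For every $P$, one and the same estimator has a risk of order at most
\begin{equation}\label{eq:intro}
 \sigma_l+V_{kl}(g)+\omega\Big(\frac{cN_k}{\log n}\Big)+R\,\frac{N_k\log n}{N_l}+\frac1n
\end{equation}
on an equidistant design, simultaneously for all scales with $N_l/N_k\ge C\log n$. Here $\sigma_l$ plays the role of $z_ls_l$ on the \emph{large} window $U_l$. The bias $V_{kl}(g)$ is the error of approximating $g$ on $U_l$ by separate polynomials on \emph{small} cells of the size of $U_k$. The number $R$ is a $(1-1/n)$-quantile of $|\eps|$. The modulus $\omega$ does not involve $\rho$, and even an estimator that knows $P$ cannot avoid a term of this form. The bound \eqref{eq:intro} follows from Theorem \ref{thm:main}, which makes no assumption on $P$, $g$ or the design and contains the bound of Rei{\ss} et al.\ as a special case.

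\begin{example}\label{ex:one}
Consider median regression with a Lipschitz function $g$ on $[0,1)$ and equidistant design. Let $P$ be a mixture of a Cauchy law and a uniform law on some interval, shifted to have median zero. The one-window bound has order $(\log n/n)^{1/3}$. Our estimator attains $(\log n/n)^{1/2}$, without being told that the density has jumps or where they are.
\end{example}

Adaptive or pointwise bounds for robust and quantile regression are also given by Brown, Cai and Zhou (2008), Spokoiny, Wang and H\"ardle (2013), and Ghoshal and Chatterjee (2026). Chichignoud and Lederer (2014) choose a convex contrast together with the bandwidth when the noise is symmetric. Young, Shah and Samworth (2026) dispense with symmetry in mean regression and replace the noise variance by the inverse Fisher information. For i.i.d.\ errors and a regular design, the rates in these works have the exponent $s/(2s+d)$. Faster adaptive rates are obtained by Jirak, Meister and Rei{\ss} (2014) for one-sided errors, where $g$ is the boundary of the support. Baraud, Birg\'e and Sart (2017) treat partly unknown irregular errors under a global Hellinger loss. In parametric models the Hellinger modulus is adaptively attainable, at least up to logarithms, for symmetric log-concave laws and finite mixtures of them; see Compton and Valiant (2025), Compton and Schramm (2026), and Wang and Gao (2026). Compton and Valiant also show that this fails already for symmetric unimodal laws. We can admit all laws because in nonparametric regression many cells share the same noise.

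For the same reason we need identically distributed errors, as Rei{\ss} et al.\ do, whereas several of the papers above allow heteroscedasticity. Moreover, our estimator searches a dictionary of exponential size, and we make no claim of computational efficiency.

Section \ref{sec:proc} describes the procedure and Section \ref{sec:err} proves the oracle inequality. Section \ref{sec:asy} derives \eqref{eq:intro} and rates over H\"older classes. Lower bounds follow in Section \ref{sec:low}. The longer technical proofs are collected in Section \ref{sec:app}.

\section{The procedure}\label{sec:proc}

\subsection{Main ideas}

The differences $D_i=g(x_i)-g(x)$ do not depend on how the noise is centred, so any feature of $P$ may be used to estimate them. Given estimates $\hat D_i$, the aligned data $Y_i-\hat D_i$ are close to $\theta+\eps_i$, and $\rho$ can be applied to them on a large window. The distinction is that between slopes and intercept in Bickel (1982). A wide outer window is also used by Young et al.\ (2026), there to remove the bias of an estimated score.

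To estimate $D_i$, we reject a candidate for $g$ when a score function $\psi$ has significantly different means on its residuals in two sets of design points. Comparing disjoint sets is the central idea of Rei{\ss} et al.\ (2009), and Compton and Schramm (2026) compare residual distributions in linear regression. Polynomials are controlled through a fixed number of subcells, as in Jirak et al.\ (2014).

Two difficulties have to be overcome. First, a good score need not be monotone or smooth, so a small bias could cause a false rejection. We therefore require the difference to persist under all small shifts of the two samples. Shifting each sample by the biases of the other then gives both the same mean, and the test is valid for every $\psi$ and $P$. Second, the score has to be learnt although $g$ is unknown. We ask it to perform well in each of $m$ cells. A fixed score is misleading in all of them with probability at most $n^{-Cm}$, so $m$ cells pay for a score with about $m$ parameters. One cell that is not misleading will be enough.

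Scales are selected by projecting successively onto intervals, from large windows to small ones. This is a variant of the method of Lepski (1990) in the interval form of Goldenshluger and Nemirovski (1997).

\subsection{The algorithm}\label{sec:alg}

Fix a degree $p\ge0$ and a depth $K\le n$, and assume $n\ge16\vee\binom{p+d}{d}$.

\paragraph{Cells.} The \emph{cells of level} $k\in\{0,\dots,K\}$ are the dyadic cubes of side $2^{k-K}$, and $U_k$ is the one containing $x$. Each cell is cut into $2^{qd}$ congruent \emph{subcells}. Here $q=q(p,d)$ is such that the oscillation of a polynomial of degree at most $p$ on a subcell is at most $1/32$ of its oscillation on the cell. Such a $q$ exists, because on the unit cube $\|\nabla Q\|_\infty$ and $\osc Q$ are equivalent norms on these polynomials modulo constants. For $p=0$ take $q=0$.

Split the indices deterministically into a learning part and a test part. A \emph{learning set} (\emph{test set}) of level $k$ consists of the learning (test) indices whose design points lie in one subcell of a level-$k$ cell. For $k\le l$ let $m_{kl}$ be the number of level-$k$ cells in $U_l$, and let $N_{kl}$ be the smallest size of a learning or test set of level $k$ in $U_l$. If $N_{kl}\ge1$, then $m_{kl}\le n$.

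\paragraph{Polynomials, scales and scores.} Let $\cQ$ be the set of polynomials of degree at most $p$ with coefficients in $n^{-1}\Z\cap[-n,n]$. They are bounded by $n^2$ on $\mathcal X$. Let $\cV$ be the set of powers of two in $[1/n,n^2]$. Put $j_n=\lceil\log_2n\rceil$ and $\cG=2^{-4j_n}\Z\cap[-n^4,n^4]$.

For $1\le m\le n$ consider the functions on $\R$ with knots $y_1<y_2<\cdots$ in $\cG$ that are constant on the two unbounded pieces and polynomial in $(y-y_j)/(y_{j+1}-y_j)$ on $[y_j,y_{j+1})$. We allow at most $m+2$ coefficients in total, all in $\cG$, a piece of degree $j\ge0$ counting $j+1$. Their truncations at $\pm1/2$ form the dictionary $\cF_m$. There are at most $2^{m+2}$ patterns of degrees and $|\cG|\le n^{10}$, so
\begin{equation}\label{eq:dict}
 |\cF_m|\le n^{63m},\quad\text{and each $\psi\in\cF_m$ has $|\psi|\le1/2$ and total variation at most $3n$.}
\end{equation}
Section \ref{sec:err} applies to any piecewise polynomial dictionaries satisfying \eqref{eq:dict}.

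\paragraph{Statistics.} For $\eta\in[0,1]$ the function $G_\eta(y)=y-\eta y^2$ is concave, nondecreasing and $2$-Lipschitz on $[-1/2,1/2]$. For a nonempty index set $S$ put
\[ T_S^\eta(\psi,Q,u)=\frac1{|S|}\sum_{j\in S}G_\eta\big(\psi(Y_j-Q(x_j)+u)\big),\]
and let $\bar T_S^\eta(\psi,Q,u)$ be its expectation for fixed arguments. The critical value is $\lambda=\zeta\log n$, with a constant $\zeta=\zeta(r,p,d)\ge1$ chosen in Section \ref{sec:crit}.

\paragraph{Centring intervals.} For each $l$ we need a nonempty closed interval $I_l(y)$ depending on $(y_i)_{x_i\in U_l}$. Its endpoints may be infinite. They must be nondecreasing in each $y_i$ and equivariant under a common shift of the $y_i$. For a Lipschitz contrast, scaled so that its one-sided derivatives satisfy $|\rho'_\pm|\le1$, we take
\begin{equation}\label{eq:Il}
 I_l(y)=\Big\{t:\ \sum_{x_i\in U_l}\rho'_-(y_i-t)\le z_l\sqrt{N_l},\ \ \sum_{x_i\in U_l}\rho'_+(y_i-t)\ge-z_l\sqrt{N_l}\Big\}
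\end{equation}
with $z_l^2=4r\log(en/N_l)$, and $I_l=\R$ if $N_l=0$. This choice does not depend on $P$. For quantiles it inverts sign tests, as in D\"umbgen and Johns (2004). General $\rho$ is covered by Remark \ref{rem:rrc}.

\medskip\noindent The estimator is computed in four steps.
\begin{enumerate}
\item \emph{Learning.} For all $k\le l$ with $N_{kl}\ge1$ and all $v\in\cV$, let $\hat\psi_{klv}$ be the first maximiser over $\psi\in\cF_{m_{kl}}$ of
\begin{equation}\label{eq:learn}
 \min_S\ \max_{Q\in\cQ}\ \inf_{u,u'\in[2v,10v]}\big\{T_S^{3/4}(\psi,Q,u)+T_S^{3/4}(-\psi,Q,-u')\big\},
\end{equation}
where $S$ runs through the learning sets of level $k$ in $U_l$. These functions are the \emph{learnt scores}.

\item \emph{Testing.} Fix $i$ and $k$. Let $W_{ik}$ be the union of $U_k$ and the level-$k$ cell of $x_i$. A \emph{candidate} is a function $Q$ on $W_{ik}$ that agrees with an element of $\cQ$ on each of these one or two cells. It is \emph{rejected at scale} $v\in\cV$ if
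\begin{equation}\label{eq:test}
 \inf_{|u|,|u'|\le v}\int\big\{T_S^{1/4}(\psi,Q,w+u)+T_{S'}^{1/4}(-\psi,Q,w+u')\big\}\,\nu(dw)>\frac\lambda{|S|}+\frac\lambda{|S'|}
\end{equation}
for some nonempty test sets $S,S'$ of level $k$ in $W_{ik}$, some learnt score $\psi$ and some finitely supported probability measure $\nu$.\footnote{For a fixed score and a fixed number of atoms this is a semi-algebraic condition on the data, so the event is measurable.} Let $\hat v(Q)$ be the largest scale at which $Q$ is rejected, or $0$ if there is none.

\item \emph{Alignment.} Let $A_{ik}$ be the closed interval whose endpoints, in either order, are
\[ a^-=\min_Q\{Q(x_i)-Q(x)+16\hat v(Q)\},\qquad a^+=\max_Q\{Q(x_i)-Q(x)-16\hat v(Q)\},\]
with $Q$ running through the candidates. Put $k_i=K$ if $p\ge1$, and $k_i=\min\{k:x_i\in U_k\}$ if $p=0$. Start from $0$ and project successively onto $A_{ik_i},\dots,A_{i0}$. The result is $\hat D_i$.

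\item \emph{Centring.} Put $Z_i=Y_i-\hat D_i$. Start from $0$ and project successively onto $I_K(Z),\dots,I_0(Z)$. The result is $\hat\theta$.
\end{enumerate}

\section{Error analysis}\label{sec:err}

\subsection{Propagation}

An accuracy reached on one window persists on the smaller windows, however long their intervals are.

\begin{lemma}\label{lem:proj}
Let $t'$ be obtained from $t$ by successive projections onto nonempty closed intervals $A_k,\dots,A_0$. Then $|t'-y|\le|t-y|\vee\max_{j\le k}\dist(y,A_j)$ for every $y\in\R$.
\end{lemma}

\begin{proof}
It suffices to consider one projection that moves the point, say $t<t'=\min A_0$. If $t'\le y$, then $|t'-y|\le|t-y|$. Otherwise $|t'-y|=\dist(y,A_0)$.
\end{proof}

\subsection{Critical values and learnt scores}\label{sec:crit}

\begin{definition}
The information of a score $\psi$ at scale $v$ is
\[ J(\psi,v)=\inf_{u,u'\in[v,11v]}\E\big[G_1(\psi(\eps+u))+G_1(-\psi(\eps-u'))\big],\]
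and $J_m(v)=\max_{\psi\in\cF_m}J(\psi,v)$. For $k\le l$ the stochastic error of alignment is
\[ \Delta_{kl}=\max\Big(\{1/n\}\cup\{v\in\cV:\ J_{m_{kl}}(v)\le8\lambda/N_{kl}\}\Big),\]
with $\Delta_{kl}=\infty$ if $N_{kl}=0$. The bias is $V_{kl}(g)=\max_U\min_{Q\in\cQ}\sup_U|g-Q|$, where $U$ runs through the level-$k$ cells in $U_l$.
\end{definition}

Call $S$ \emph{regular} for $\psi$ if
\begin{equation}\label{eq:reg}
 T_S^\eta\le\bar T_S^{\eta-1/4}+\lambda/|S|\qquad\text{and}\qquad\bar T_S^\eta\le T_S^{\eta-1/4}+\lambda/|S|
\end{equation}
hold for $\eta\in\{\frac14,\frac12,\frac34,1\}$ at all arguments $(\pm\psi,Q,u)$ with $Q\in\cQ$ and $u\in\R$.

\begin{lemma}\label{lem:reg}
For fixed $S$ and fixed $\psi$ as in \eqref{eq:dict}, the probability that $S$ is not regular for $\psi$ is at most $\pi_n=16(3n^2+1)|\cQ|e^{-(\lambda-2)/9}$.
\end{lemma}

\begin{proof}
Let $X$ take values in $[-1/2,1/2]$ and let $W=G_\eta(X)$ with $\eta\in[0,1]$. Then $W^2\le9X^2/4$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$,
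\[ \E\exp\big((\pm W-X^2/4)/9\big)\le\E\exp(\pm W/9-W^2/81)\le\exp(\pm\E W/9).\]
For independent $X_j$ of this kind and $\eta\ge1/4$, each of the inequalities
\begin{equation}\label{eq:chern}
\begin{split}
 \textstyle\sum_jG_\eta(X_j)&\le\textstyle\sum_j\E G_{\eta-1/4}(X_j)+\lambda-2,\\
 \textstyle\sum_j\E G_\eta(X_j)&\le\textstyle\sum_jG_{\eta-1/4}(X_j)+\lambda-2
\end{split}
\end{equation}
therefore fails with probability at most $e^{-(\lambda-2)/9}$.

Fix $Q$ and write $Y_j'=Y_j-Q(x_j)$. Let $\Psi(y)$ be the total variation of $\psi$ on $(-\infty,y]$. The function $u\mapsto\sum_{j\in S}\E\Psi(Y_j'+u)$ is nondecreasing with values in $[0,3n^2]$. Hence $\R$ splits into at most $3n^2+1$ intervals on which it varies by at most one. For such an interval let $\overline X_j$ and $\underline X_j$ be the supremum and infimum of $\psi(Y_j'+u)$ over $u$ in it. The increments of $\psi$ are dominated by those of $\Psi$, so monotone convergence gives $\sum_j\E[\overline X_j-\underline X_j]\le1$.

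Apply the first line of \eqref{eq:chern} to $\overline X_j$ and the second to $\underline X_j$. As $G_\eta$ is nondecreasing and $2$-Lipschitz, \eqref{eq:reg} follows for all $u$ in the interval. A union bound over intervals, polynomials, both signs, both inequalities and four values of $\eta$ completes the proof.
\end{proof}

Fix a maximiser $\psi_{mv}\in\cF_m$ of $J(\cdot,v)$. Let $\Omega$ be the event that, for all $k\le l$ with $N_{kl}\ge1$, $m=m_{kl}$ and all $v\in\cV$:
\begin{itemize}
\item[(i)] every learning set of level $k$ in $U_l$ is regular for $\psi_{mv}$;
\item[(ii)] for every $\psi\in\cF_m$, at least one of these learning sets is regular for $\psi$;
\item[(iii)] every nonempty test set of any level is regular for $\hat\psi_{klv}$.
\end{itemize}
There are at most $n^4$ triples $(k,l,v)$ and at most $2n^2$ nonempty sets. In (iii) Lemma \ref{lem:reg} applies conditionally on the learning data. The sets in (ii) are disjoint and there are at least $m$ of them, so for given $(k,l)$ it fails with probability at most $(n^{63}\pi_n)^m$. Thus $\PP(\Omega^c)\le2n^{67}\pi_n$. Since $|\cQ|$ is polynomial in $n$, we can fix $\zeta=\zeta(r,p,d)$ such that
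\begin{equation}\label{eq:Omega}
 \PP(\Omega^c)\le(20n^3)^{-r}\qquad\text{for all $g$ and $P$.}
\end{equation}

After averaging over shifts, a learnt score is almost as informative as the best one in the dictionary.

\begin{lemma}\label{lem:learn}
Let $N_{kl}\ge1$, $v\in\cV$ and $v\ge V_{kl}(g)$, and write $\hat\psi=\hat\psi_{klv}$. On $\Omega$ there is a finitely supported probability measure $\nu_0$ such that for all $u,u'\in[2v,10v]$
\begin{equation}\label{eq:learnt}
 \iint\big\{G_{1/2}(\hat\psi(y+w+u))+G_{1/2}(-\hat\psi(y+w-u'))\big\}P(dy)\nu_0(dw)\ge J_{m_{kl}}(v)-\frac{4\lambda}{N_{kl}}.
\end{equation}
\end{lemma}

\begin{proof}
Write $m=m_{kl}$ and $N=N_{kl}$. For each learning set $S$ in \eqref{eq:learn} there is $Q\in\cQ$ with $|g-Q|\le v$ on its cell. For $u,u'\in[2v,10v]$ the definition of $J$ gives
\[ \bar T_S^1(\psi_{mv},Q,u)+\bar T_S^1(-\psi_{mv},Q,-u')\ge J_m(v).\]
By (i), the criterion \eqref{eq:learn} is at least $J_m(v)-2\lambda/N$ at $\psi_{mv}$, and hence at $\hat\psi$. By (ii) some $S$ is regular for $\hat\psi$. Let $Q$ attain the maximum in \eqref{eq:learn} for this $S$ and $\hat\psi$. The first inequality in \eqref{eq:reg} with $\eta=3/4$ yields \eqref{eq:learnt}, with $\nu_0$ the empirical distribution of $g(x_j)-Q(x_j)$, $j\in S$.
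\end{proof}

\begin{proposition}\label{prop:test}
On $\Omega$ the following holds for all $i,k$ and all candidates $Q$, with oscillations taken over $W_{ik}$.
\begin{itemize}
\item[(a)] $\hat v(Q)\le\frac12\osc(g-Q)$.
\item[(b)] Let $k\le l$ and $x_i\in U_l$, and let $Q^*$ be a candidate with $|g-Q^*|\le V_{kl}(g)$. Then
\[ \osc(Q^*-Q)\le\max\{16\hat v(Q),\,32V_{kl}(g),\,32\Delta_{kl}\}.\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) Suppose that \eqref{eq:test} holds for some $v\ge\frac12\osc(g-Q)$. Write $g(x_j)-Q(x_j)=c+b_j$ with $|b_j|\le v$, and put $\Phi(u)=\iint\psi(y+c+w+u)P(dy)\nu(dw)$. By (iii) and the first inequality in \eqref{eq:reg} with $\eta=1/4$,
\[ \frac1{|S|}\sum_{j\in S}\Phi(b_j+u)>\frac1{|S'|}\sum_{j'\in S'}\Phi(b_{j'}+u')\qquad\text{for all }|u|,|u'|\le v.\]
Average over $u=b_{j'}$, $j'\in S'$, and over $u'=b_j$, $j\in S$. Both sides become the mean of $\Phi(b_j+b_{j'})$ over $S\times S'$, a contradiction.

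(b) Put $e=Q^*-Q$ and $t=\osc e$, and assume $t>32(V_{kl}(g)\vee\Delta_{kl})$. Then $32/n<t\le4n^2$, so there is $v\in\cV$ with $8v\le t<16v$. It satisfies $v>2V_{kl}(g)$ and $v>\Delta_{kl}$. We show that $Q$ is rejected at scale $v$, which gives $16\hat v(Q)>t$.

Let $S$ be the test set of a subcell on which the supremum of $e$ is largest, and $S'$ that of a subcell on which its infimum is smallest. Both have at least $N_{kl}$ elements. On each subcell $e$ varies by at most $t/32<v/2$. With $c=(\sup e+\inf e)/2$ we obtain
\[ g(x_j)-Q(x_j)-c\in[3v,9v]\ \ (j\in S),\qquad g(x_j)-Q(x_j)-c\in[-9v,-3v]\ \ (j\in S').\]
Take $\psi=\hat\psi_{klv}$, and let $\nu$ be the measure $\nu_0$ of Lemma \ref{lem:learn} shifted by $-c$. For $|u|,|u'|\le v$ the integral
\[ \int\big\{\bar T_S^{1/2}(\psi,Q,w+u)+\bar T_{S'}^{1/2}(-\psi,Q,w+u')\big\}\nu(dw)\]
is an average over $S\times S'$ of left-hand sides of \eqref{eq:learnt}. By (iii) and the second inequality in \eqref{eq:reg} with $\eta=1/2$, the left-hand side of \eqref{eq:test} is at least $J_{m_{kl}}(v)-6\lambda/N_{kl}$. This exceeds $2\lambda/N_{kl}$ because $v>\Delta_{kl}$.
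\end{proof}

\begin{proposition}\label{prop:align}
On $\Omega$, for all $k\le l$ and $x_i\in U_l$,
\[ |\hat D_i-D_i|\le34\,(V_{kl}(g)\vee\Delta_{kl}).\]
If $p=0$, then also $|\hat D_i-D_i|\le9V_l(g)$.
\end{proposition}

\begin{proof}
For a candidate $Q$ at level $j$ let $o$ be the oscillation of $g-Q$ on $W_{ij}$. Then $|Q(x_i)-Q(x)-D_i|\le o$, and Proposition \ref{prop:test}(a) gives
\begin{equation}\label{eq:valid}
 a^-\le D_i+9o,\qquad a^+\ge D_i-9o,\qquad\text{hence}\quad\dist(D_i,A_{ij})\le9o.
\end{equation}
Write $V=V_{kl}(g)$ and $B=V\vee\Delta_{kl}$, and take $Q^*$ as in Proposition \ref{prop:test}(b). Its restrictions are candidates at all levels $j\le k$, so \eqref{eq:valid} holds at these levels with $o\le2V$. At level $k$, part (b) shows that every candidate satisfies
\[ |Q(x_i)-Q(x)-D_i|\le2V+\osc(Q^*-Q)\le34B+16\hat v(Q).\]
Thus $a^-\ge D_i-34B$ and $a^+\le D_i+34B$. Together with \eqref{eq:valid} this gives $A_{ik}\subset[D_i-34B,D_i+34B]$.

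If $k_i\ge k$, the first claim now follows from Lemma \ref{lem:proj}. If $k_i<k$, then $p=0$ and $x_i\in U_k$. The starting value $0$ then has error $|D_i|\le2V$, and the lemma applies again. For the second claim note that $k_i\le l$ and $|D_i|\le V_l(g)$, and use \eqref{eq:valid} with $Q=0$.
\end{proof}

\subsection{Total risk bound}

Write $I_j(\eps)$ for the interval computed from the errors. The stochastic error of centring is the pure-noise quantity
\[ \sigma_l=\|\Xi_l\|_r,\qquad\Xi_l=\sup_{t\in I_l(\eps)}|t|\ \vee\ \max_{j<l}\dist(0,I_j(\eps)).\]

\begin{theorem}\label{thm:main}
For every design, every function $g$ and every noise law $P$,
\begin{equation}\label{eq:main}
 \|\hat\theta-\theta\|_r\le\min_{0\le k\le l\le K}\big\{\sigma_l+34\,(V_{kl}(g)\vee\Delta_{kl})\big\}+\frac1n.
\end{equation}
If $p=0$, then in addition
\begin{equation}\label{eq:diag}
 \|\hat\theta-\theta\|_r\le\min_{0\le l\le K}\{\sigma_l+9V_l(g)\}+\frac1n.
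\end{equation}
\end{theorem}

\begin{proof}
Let $b=\max_{x_i\in U_l}|\hat D_i-D_i|$, so that $|Z_i-\theta-\eps_i|\le b$ on $U_l$. By monotonicity and equivariance, for $j\le l$ the endpoints of $I_j(Z)$ are within $b$ of those of $\theta+I_j(\eps)$. Lemma \ref{lem:proj} gives $|\hat\theta-\theta|\le\Xi_l+b$ for every realisation.

On $\Omega$ we bound $b$ by Proposition \ref{prop:align}. Off $\Omega$ we use $|\hat D_i|\le18n^2$ and $|D_i|\le\min\{2n^2+2V_{kl}(g),V_l(g)\}$. Both bounds of the proposition therefore hold everywhere once $20n^2\mathbf 1_{\Omega^c}$ is added. By \eqref{eq:Omega} this term has $L^r$-norm at most $1/n$.
\end{proof}

\begin{remark}[The one-window bound]\label{rem:rrc}
For $p=0$ we have only used that the cells form nested partitions. Any nested neighbourhoods in any design space are thus admissible, with level-$k$ cells $U_k,U_{k+1}\setminus U_k,\dots,U_K\setminus U_{K-1}$.

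Let $\rho$ be any convex contrast, with a monotone and equivariant version of its M-estimator. Rei{\ss} et al.\ (2009) assume that the estimate on a disjoint union lies between the extreme estimates on the parts. Under pure noise they put $s_{ji}=\|\tilde\theta_{(j+1)\setminus j}-\tilde\theta_i\|_r$, where $\tilde\theta_{(j+1)\setminus j}$ is computed on $U_{j+1}\setminus U_j$, and they require their critical values to satisfy
\[ \sum_{j<K}\E[|\tilde\theta_j|^r\mathbf 1_{\mathcal E_j}]\le\alpha s_K^r,\qquad\mathcal E_j=\{\exists i\le j:\ |\tilde\theta_{(j+1)\setminus j}-\tilde\theta_i|>z_is_{ji}\}.\]
Given these values, take $I_j=[\tilde\theta_j-c_j,\tilde\theta_j+c_j]$ with $c_j=z_j\max_{j\le i<K}s_{ij}$ and $c_K=0$. For $j<l$ let $j'$ be the first index in $\{j,\dots,l-1\}$ for which $\mathcal E_{j'}$ occurs, and $j'=l$ if there is none. Their assumption gives $\tilde\theta_{j'}\in I_j$, so $\dist(0,I_j)\le|\tilde\theta_{j'}|$. Hence $\sigma_l\le c_l+(s_l^r+\alpha s_K^r)^{1/r}$. Whenever $V_l(g)\le z_ls_l$, \eqref{eq:diag} yields
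\[ \|\hat\theta-\theta\|_r\le9z_ls_l+z_l\max_{l\le i<K}s_{il}+(s_l^r+\alpha s_K^r)^{1/r}+1/n.\]
Up to constants and the term $1/n$, this is their bound under their hypotheses. (The maximum includes $i=l$, which their propagation argument needs as well.)
\end{remark}

\section{Asymptotic risk}\label{sec:asy}

From now on $n=2^{Kd}$ is large, the design is $2^{-K}\Z^d\cap\mathcal X$, and the indices are split by the parity of the first coordinate of $2^Kx_i$. Then $N_k=2^{kd}$, $m_{kl}=N_l/N_k$, and $N_{kl}=N_k/2^{qd+1}$ for $k>q$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$.

\subsection{General result}

We begin with the centring error.

\begin{assumption}\label{ass:centre}
The intervals are those of \eqref{eq:Il}. There are $c_0\in(0,1]$ and $\beta,M_0>0$ such that $\E|\eps|^\beta\le M_0$ and, for all $t>0$,
\[ \E\rho'_+(\eps-t)\le-c_0(t\wedge1),\qquad\E\rho'_-(\eps+t)\ge c_0(t\wedge1).\]
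\end{assumption}

For quantiles the displayed condition holds if $\eps$ has a density bounded from below near zero. The moment $\beta$ may be smaller than $r$. The next result is proved in Section \ref{sec:pfcentre}.

\begin{proposition}\label{prop:centre}
Under Assumption \ref{ass:centre}, $\sigma_l\lesssim(\log(en/N_l)/N_l)^{1/2}$ for all $l$ with $z_l\le c_0\sqrt{N_l}/4$. In particular $\sigma_l\lesssim n^{-1/2}$ if $N_l\asymp n$.
\end{proposition}

Thus \eqref{eq:diag} already gives the one-window rate without any calibration to $P$.

We turn to $\Delta_{kl}$. For densities write $H_E^2(f_1,f_2)=\int_E(\sqrt{f_1}-\sqrt{f_2})^2$. Let $H=H_\R$ be the Hellinger distance, defined as usual for arbitrary laws. We use freely that $H$ dominates the total variation distance and that $H^2$ is jointly convex and subadditive over products.

\begin{definition}
With $\kappa$ running through the probability measures on $[-12v,12v]$, put
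\[ \uH(v)=\inf_\kappa H(P*\kappa,\,P*\kappa*\delta_v),\qquad\omega(N)=\sup\{v>0:\ N\uH(v)^2\le1\},\]
where $\sup\emptyset=0$.
\end{definition}

This is a version of the modulus of Donoho and Liu (1991) in which the noise may be blurred at the scale of the shift, as it is by the bias. The smoothed Fisher information of Gupta, Lee and Price (2023) is a related quantity.

\begin{proposition}\label{prop:general}
There is an absolute constant $C$ with the following property. If $P$ is any law, $P(|\eps|>R)\le1/n$, $v\in\cV$ and $C(1+R/v)\log n\le m\le n$, then $J_m(v)\ge\frac14\uH(v)^2-9/n$.
\end{proposition}

The proof is in Section \ref{sec:pfinfo}. For $v>\omega(N_{kl}/(68\lambda))$ the lower bound exceeds $17\lambda/N_{kl}-9/n\ge8\lambda/N_{kl}$. Theorem \ref{thm:main} therefore gives the following result.

\begin{corollary}\label{cor:general}
There are $c,C>0$ depending only on $r,p,d$ such that for every $g$, every $P$, every $R$ with $P(|\eps|>R)\le1/n$, and all $q<k\le l$ with $N_l/N_k\ge C\log n$,
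\[ \|\hat\theta-\theta\|_r\le\sigma_l+C\Big(V_{kl}(g)+\omega\Big(\frac{cN_k}{\log n}\Big)+R\,\frac{N_k\log n}{N_l}+\frac1n\Big).\]
\end{corollary}

\begin{remark}
The modulus $\omega$ competes with all convex contrasts at once. Let $T$ be any monotone equivariant estimator with $\PP(|T(\eps_1,\dots,\eps_N)|\le t)\ge3/4$, and let $v>t$. For $\kappa$ as above, the test $\{T>13v\}$ separates $P*\kappa$ from $P*\kappa*\delta_{27v}$ with both errors at most $1/4$. Hence $27\sqrt N\,\uH(v)\ge1/2$, and so $\omega(3000N)\le t$.
\end{remark}

\subsection{Specific models}

\begin{definition}
Let $0<\gamma\le2$, $0\le a\le1$ and $M\ge1$. A density $f$ belongs to $\cP(\gamma,a,M)$ if for each $t\in(0,1]$ there is a set $E_t\subset[-M,M]$, a union of at most $Mt^{-a}$ intervals of length at most $t$, such that
\[ M^{-1}t^\gamma\le H_{E_t}^2(f,f(\cdot-t))\le H^2(f,f(\cdot-t))\le Mt^\gamma.\]
\end{definition}

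The exponent $\gamma$ measures the information in a small shift, and $a$ is the dimension of a set that carries a fixed part of it. Isolated singularities give $a=0$. Examples are the law in Example \ref{ex:one}, with $\gamma=1$, and shifted Gamma laws with shape $\gamma<2$. The value $a=1$ admits every compactly supported density with $H^2(f,f(\cdot-t))\asymp t^\gamma$, however many modes it has. The next result is also proved in Section \ref{sec:pfinfo}.

\begin{proposition}\label{prop:class}
Let $v\in\cV$ and $1\le m\le n$.
\begin{itemize}
\item[(a)] If $P(|\eps|\le R_0)\ge1/2$, then $J_m(v)\ge c(v\wedge1)^2-1/n$ with $c=c(R_0)>0$.
\item[(b)] There are $c,C>0$ depending on $\gamma,a,M$ such that $J_m(v)\ge cv^\gamma-1/n$ whenever $P$ has a density in $\cP(\gamma,a,M)$, $v\le c$ and $m\ge Cv^{-a}$.
\end{itemize}
\end{proposition}

Let $\cH(s,L)$ be the ball of radius $L$ in the H\"older space of order $s$, with a norm that includes the supremum norms of all derivatives of order less than $s$.

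\begin{corollary}\label{cor:rates}
Suppose that $g$ belongs to $\cH(s,L)$ on a fixed neighbourhood of $x$, where $0<s\le p+1$. Let $U_l$ be the largest window inside this neighbourhood.
\begin{itemize}
\item[(a)] For every noise law, $\|\hat\theta-\theta\|_r\lesssim(\log n/n)^{s/(2s+d)}+\sigma_l$.
\item[(b)] If $as\le d$, then uniformly over such $g$ and over the densities in $\cP(\gamma,a,M)$ that satisfy Assumption \ref{ass:centre} with given constants,
\begin{equation}\label{eq:rate}
 \|\hat\theta-\theta\|_r\lesssim\Big(\frac{\log n}n\Big)^{s/(\gamma s+d)}+n^{-1/2}.
\end{equation}
\end{itemize}
The estimator depends on none of $s,L,\gamma,a,M,c_0,\beta,M_0$.
\end{corollary}

\begin{proof}
Put $\gamma=2$ in case (a). Choose $k$ so that the cells have side $h\asymp(\log n/n)^{1/(\gamma s+d)}$. Then $N_l\asymp n$, $m_{kl}\asymp h^{-d}$ and $\lambda/N_{kl}\asymp h^{\gamma s}$. Rounded Taylor polynomials give $V_{kl}(g)\lesssim h^s+1/n$.

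Let $v\in\cV$ with $v\ge C'h^s$ for a large constant $C'$. We claim that $J_{m_{kl}}(v)>8\lambda/N_{kl}$. In case (a) this is Proposition \ref{prop:class}(a). In case (b) the condition $as\le d$ ensures $m_{kl}\ge Cv^{-a}$, so part (b) of that proposition applies for $v\le c$, and part (a) applies for $v>c$. Hence $\Delta_{kl}\lesssim h^s+1/n$. Conclude by Theorem \ref{thm:main} and Proposition \ref{prop:centre}.
\end{proof}

By part (a), a density that vanishes at the quantile affects only a term computed from order $n$ observations. Part (b) improves the exponent $s/(2s+d)$ for every $\gamma<2$. With $\gamma=s=d=1$ it gives the claim of Example \ref{ex:one}.

\section{Lower bounds}\label{sec:low}

In this section $\hat\theta$ is an arbitrary estimator. The modulus in Corollary \ref{cor:general} is needed for every single noise law.

\begin{proposition}\label{prop:lowgen}
Let $P$ be any law, known to the estimator. Let $A>24$ be an integer and let $v>0$ satisfy $5A^2N_k\uH(v)^2\le1$. There is a function $g$, zero outside $U_k$ and within $12v$ of a constant on $U_k$, such that $\PP(|\hat\theta-\theta|\ge(A/2-12)v)\ge1/4$.
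\end{proposition}

\begin{proof}
Choose $\kappa$ on $[-12v,12v]$ with $4A^2N_kH^2(P*\kappa,P*\kappa*\delta_v)\le1$. Let $g$ equal $0$, respectively $Av$, on $U_k$, and add independent variables with law $\kappa$ to its values at the design points in $U_k$. The two resulting laws of the data have Hellinger distance at most $1/2$. Under the first $\theta\le12v$, and under the second $\theta\ge(A-12)v$. The test $\{\hat\theta\ge Av/2\}$ errs with probability at least $1/4$ under one of them, and hence for some realisation of $g$.
\end{proof}

The supremum of the admissible $v$ is $\omega(5A^2N_k)$. Since $A$ is arbitrary, no constant in front of the bias can absorb this error. In this sense the $\omega$-term is optimal up to the factor $\log n$ in the sample size. The statement concerns functions with a given approximation error on cells. We do not claim that $\omega$ determines the minimax risk over H\"older balls for every law. On the classes $\cP(\gamma,a,M)$ the H\"older rates are sharp, by the classical arguments of Le Cam (1973), Lepski (1990), and Brown and Low (1996).

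\begin{proposition}\label{prop:lowclass}
Let $f\in\cP(\gamma,a,M)$.
\begin{itemize}
\item[(a)] Even for known $f$, the maximal risk over $\cH(s,L)$ is $\gtrsim n^{-s/(\gamma s+d)}$.
\item[(b)] Suppose also that $\chi^2(f(\cdot-t),f)\lesssim t^\gamma$ for $0<t\le1$. If the risk at $g=0$ is $O(n^{-s/(\gamma s+d)-\epsilon})$ for some $\epsilon>0$, then the maximal risk over $\cH(s,L)$ is $\gtrsim(\log n/n)^{s/(\gamma s+d)}$.
\item[(c)] In quantile regression, let $f$ be bounded away from $0$ and $\infty$ near its quantile $0$. Then the maximal risk over constants $g\in\cH(s,L)$ and centred densities in $\cP(\gamma,a,2M)$ is $\gtrsim n^{-1/2}$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix a smooth compactly supported $\Lambda\ge0$ with $\Lambda(0)=1$. For small $c>0$ and all $h\le1$,
\begin{equation}\label{eq:bump}
 g_h=ch^s\Lambda((\cdot-x)/h)\in\cH(s,L).
\end{equation}
The laws of the data under $0$ and $g_h$ have $H^2\lesssim nh^{d+\gamma s}$ if $nh^d\ge1$. Taking $h$ a small multiple of $n^{-1/(\gamma s+d)}$ gives (a).

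For (b) take $h^{\gamma s+d}=c'\log n/n$, so that these laws satisfy $1+\chi^2\le n^{Cc'}$. The event $\{|\hat\theta|\ge g_h(x)/2\}$ has probability $O(n^{-\epsilon})$ under $0$. By the Cauchy--Schwarz inequality it has probability $O(n^{(Cc'-\epsilon)/2})$ under $g_h$, which tends to zero for small $c'$.

For (c) put $\tilde f=f\cdot\big(1+(\arctan-\E\arctan\eps)/(8\sqrt n)\big)$. Then $nH^2(f,\tilde f)\le1/4$. Since $\mathbf 1(\eps\le0)$ and $\arctan\eps$ have negative covariance, the quantile $t_n$ of $\tilde f$ satisfies $t_n\asymp n^{-1/2}$. The function $(\tilde f/f)^{1/2}$ is uniformly $1+O(n^{-1/2})$ and has Lipschitz constant $O(n^{-1/2})$. Hence $\tilde f(\cdot+t_n)\in\cP(\gamma,a,2M)$ for large $n$. Compare the models $(0,f)$ and $(t_n,\tilde f(\cdot+t_n))$.
\end{proof}

Finally, the condition $as\le d$, which says that there are enough cells to learn the score, cannot be relaxed. The proof is in Section \ref{sec:pflow}.

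\begin{theorem}\label{thm:low}
Consider median regression. Let $0<a\le1$, $1-a<\gamma<2$ and $as>d$. There are $M,\epsilon>0$ and a family $\cP_0\subset\cP(\gamma,a,M)$, satisfying Assumption \ref{ass:centre} with common constants, such that
\[ \inf_{\hat\theta}\ \sup_{f\in\cP_0}\ \sup_{g\in\cH(s,L)}\|\hat\theta-\theta\|_r\gtrsim n^{-s/(\gamma s+d)+\epsilon}.\]
\end{theorem}

\begin{remark}
Let $2-d/s\le\gamma<2$, so that the first term in \eqref{eq:rate} dominates. If $f$ is known, we may replace every dictionary by $\{\psi_{nv}:v\in\cV\}$, which satisfies \eqref{eq:dict}. The proof of Corollary \ref{cor:rates} then only needs $n\ge Cv^{-a}$ for $v\ge n^{-1/2}$, and \eqref{eq:rate} holds without the condition $as\le d$. For large $M$, the known-noise rate can thus be attained with unknown noise if and only if $as\le d$. For $as>d$ the loss is polynomial, and we leave its exact exponent open.
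\end{remark}

\section{Appendix}\label{sec:app}

\subsection{Proof of Proposition \ref{prop:centre}}\label{sec:pfcentre}

Fix $j$, and write $N=N_j$ and $z=z_j\wedge(c_0\sqrt N/4)$. Let $X_j$ be the largest modulus of a point in the interval \eqref{eq:Il}, computed from the errors with $z$ in place of $z_j$. This interval is nonempty, because a convex function bounded from below has arbitrarily small subgradients. If $X_j>t>0$, then
\begin{equation}\label{eq:either}
 \textstyle\sum_i\rho'_+(\eps_i-t)\ge-z\sqrt N\qquad\text{or}\qquad\sum_i\rho'_-(\eps_i+t)\le z\sqrt N.
\end{equation}
Hoeffding's inequality gives $\PP(X_j>t)\le2\exp\big(-\frac12(c_0\sqrt N(t\wedge1)-z)_+^2\big)$.

By Assumption \ref{ass:centre} there is $t_0>0$, depending on $\rho$ and $c_0$, with $\rho'_+(-t_0)\le-c_0/2$ and $\rho'_-(t_0)\ge c_0/2$. For $t\ge2t_0$, \eqref{eq:either} forces $|\eps_i|>t/2$ for at least $c_0N/6$ indices. For $t$ above a constant we therefore have
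\[ \PP(X_j>t)\le2^N\big(M_0(t/2)^{-\beta}\big)^{c_0N/6}\le t^{-\beta c_0N/12}.\]
Integrating the two tail bounds gives $\|X_j\|_{2r}\lesssim z_jN_j^{-1/2}$ whenever $N_j$ exceeds a constant. For the remaining $j$ and large $n$ we have $z_j\ge\sqrt{N_j}$, so $I_j=\R$.

Hoeffding's inequality also gives $\PP(0\notin I_j(\eps))\le2e^{-z_j^2/2}\le2(N_j/n)^{2r}$. Since $\dist(0,I_j(\eps))\le X_j\mathbf 1(0\notin I_j(\eps))$, the Cauchy--Schwarz inequality yields
\[ \sum_j\E\dist(0,I_j(\eps))^r\lesssim n^{-r/2}\sum_j(z_j^2N_j/n)^{r/2}\lesssim n^{-r/2}.\]
For the indices $l$ in the statement, $\sup_{t\in I_l(\eps)}|t|=X_l$. The claim follows.\qed

\subsection{Proofs of Propositions \ref{prop:general} and \ref{prop:class}}\label{sec:pfinfo}

In this subsection $\mu$ and $\nu$ denote probability measures on $[v,11v]$ and $[-11v,-v]$, respectively, and $E$ is a finite union of intervals. The first lemma is a form of the duality between tests and convex hulls that goes back to Le Cam (1973).

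\begin{lemma}\label{lem:dual}
Let the noise have density $f$ and let $E$ be bounded. Let $\Pi$ be the identity, or the operator that averages over the intervals of a finite partition of $E$. There is $\psi$ with $|\psi|\le1/2$, $\psi=0$ off $E$ and $\Pi\psi=\psi$ on $E$ such that
\[ J(\psi,v)\ge\tfrac14\inf_{\mu,\nu}H_E^2\big(\Pi(f*\mu),\Pi(f*\nu)\big).\]
\end{lemma}

\begin{proof}
Write $f_1=\Pi(f*\mu)$ and $f_2=\Pi(f*\nu)$. For admissible $\psi$,
\[ J(\psi,v)=\inf_{\mu,\nu}\int_E\{\psi(f_1-f_2)-\psi^2(f_1+f_2)\}.\]
The admissible $\psi$ form a weakly compact convex set in $L^2(E)$. On this set the integral is concave and norm-continuous in $\psi$, hence weakly upper semicontinuous. It is affine in $(\mu,\nu)$. By Fan (1953), maximum and infimum commute for a function that is concave and upper semicontinuous on a compact convex set and convex in its second argument. For fixed $\mu,\nu$ the choice $\psi=(f_1-f_2)/(2(f_1+f_2))$ gives the value $\frac14\int_E(f_1-f_2)^2/(f_1+f_2)\ge\frac14H_E^2(f_1,f_2)$.
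\end{proof}

The second lemma turns two different mixtures into one mixture and its translate.

\begin{lemma}\label{lem:blur}
For all $\mu,\nu$ there is a probability measure $\kappa$ on $[-11v,11v]$ such that, for every density $f$ and every $E$,
\[ H_E(f*\kappa,\,f*\kappa*\delta_v)\le H_{E-[0,v]}(f*\mu,\,f*\nu).\]
\end{lemma}

\begin{proof}
The function $w(y)=\nu((-\infty,y])-\mu((-\infty,y])$ is nonnegative, vanishes off $[-11v,11v]$ and has integral $b\ge2v$. Let $\kappa$ have density $w/b$. We have $w(y)-w(y-v)=(\nu-\mu)((y-v,y])$. An interval of length $v$ meets at most one of the two supports, so
\[ w(y)+w(y-v)\ge|w(y)-w(y-v)|=(\nu+\mu)((y-v,y]).\]
Convolve both relations with $f$, and put $F=f*w$, $f_1=f*\mu$ and $f_2=f*\nu$. By the Cauchy--Schwarz inequality,
\[ \big(\sqrt{F(y)}-\sqrt{F(y-v)}\big)^2\le\frac{\big(\int_{y-v}^y(f_2-f_1)\big)^2}{\int_{y-v}^y(f_1+f_2)}\le\int_{y-v}^y\frac{(f_1-f_2)^2}{f_1+f_2}\le2\int_{y-v}^y(\sqrt{f_1}-\sqrt{f_2})^2.\]
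Integrate over $y\in E$, divide by $b$, and use $2v/b\le1$.
\end{proof}

We shall also use that $|J(\psi,v)-J(\tilde\psi,v)|\le4\|\psi-\tilde\psi\|_\infty$ for scores bounded by $1/2$.

\begin{proof}[Proof of Proposition \ref{prop:general}]
Let $j=j_n$ and let $\phi$ be the density of a sum of $j$ independent uniform variables on $[-v/j,v/j]$. Put $f=P*\phi$ and $E=[-R-12v,R+12v]$. Lemma \ref{lem:blur} on the whole line gives $H(f*\mu,f*\nu)\ge\uH(v)$, because $\phi*\kappa$ is supported by $[-12v,12v]$. Both $f*\mu$ and $f*\nu$ have mass at most $1/n$ outside $E$. Lemma \ref{lem:dual} thus provides a score $\psi_0$, zero off $E$, whose information under the noise density $f$ is at least $\frac14\uH(v)^2-1/(2n)$. By concavity of $G_1$, the score $\psi=\psi_0*\phi$ has at least this information under $P$.

The function $\psi$ vanishes off $[-R-13v,R+13v]$ and satisfies $\|\psi^{(i)}\|_\infty\le(j/v)^i$ for $i\le j$. Cover this range by at most $16R/v+210$ intervals of length $v/8$ with endpoints in $(v/8)\Z$. The endpoints lie in $\cG$, since $R\le mv\le n^3$. On each interval replace $\psi$ by its Taylor polynomial of degree $j-1$ at the left endpoint. The error is at most $(j/8)^j/j!\le(e/8)^j\le1/n$.

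In the normalised variable the coefficients are bounded by $e^{j/8}\le n$. Rounding them to $\cG$ adds an error of at most $1/n$, and truncation at $\pm1/2$ adds none. The resulting score lies in $\cF_m$ if $m\ge j(16R/v+210)$, and its information is smaller than that of $\psi$ by at most $8/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:class}]
(a) At most $R_0/v+2$ of the intervals $[y_0-v,y_0+v)$, $y_0\in2v\Z$, meet $[-R_0,R_0]$. One of them has mass $\pi\ge1/(2R_0/v+4)$. Let $\psi=\pi/2$ on $[y_0,\infty)$ and $\psi=-\pi/2$ elsewhere. Then $J(\psi,v)\ge\pi^2-\pi^2/2$. Rounding the two values to $\cG$ costs at most $1/n$.

(b) Fix an integer $A\ge11$ with $(A^\gamma/M)^{1/2}\ge1+2(11^\gamma M)^{1/2}$, and assume $t=Av\le1$. Given $\mu,\nu$, take $\kappa$ from Lemma \ref{lem:blur} and put $F=f*\kappa$. By convexity $H^2(f,F)\le M(11v)^\gamma$. The triangle inequality and Lemma \ref{lem:blur} give
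\[ v^{\gamma/2}\le H_{E_t}(F,F*\delta_t)\le\sum_{i=0}^{A-1}H_{E_t-iv}(F,F*\delta_v)\le A\,H_{E_t-[0,t]}(f*\mu,f*\nu).\]

Let $w/v\le1$ be a fixed power of two with $2(2Mw^\gamma)^{1/2}\le v^{\gamma/2}/(2A)$. Let $E$ be the union of the bins $[iw,(i+1)w)$ that meet $E_t-[0,t]$, and let $\Pi$ average over these bins. There are at most $Mt^{-a}(2t/w+2)\lesssim v^{-a}$ of them. For $f_1=f*\mu$, convexity of $b\mapsto(\sqrt{b'}-\sqrt b)^2$ yields
\[ H_E^2(f_1,\Pi f_1)\le\frac1w\int_{-w}^wH^2(f_1,f_1*\delta_u)\,du\le2Mw^\gamma,\]
and the same holds for $f*\nu$. Hence $H_E(\Pi(f*\mu),\Pi(f*\nu))\ge v^{\gamma/2}/(2A)$ for all $\mu,\nu$.

Lemma \ref{lem:dual} now gives a step function with $O(v^{-a})$ pieces and information at least $v^\gamma/(16A^2)$. Its knots lie in $\cG$ for large $n$, and rounding its values costs at most $1/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}\label{sec:pflow}

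We hide the fine structure of the noise by random signs. The observations away from $x$ then act as a training sample, as in the lower bounds of Gerber and Polyanskiy (2024) for likelihood-free testing.

\paragraph{The densities.} Let $f_0(y)=\frac16\exp(-(|y|-2)_+)$. For $j\ge j_0$ put
\[ t_j=2^{-j},\qquad B_j=\lceil2^{aj}/j^2\rceil,\qquad\eta_j^2=t_j^{\gamma-1}/B_j.\]
Since $a\le1$ and $\gamma+a>1$, we can choose $j_0$ such that $3\sum_jB_jt_j\le1$ and all $\eta_j\le1/2$. Place disjoint intervals in $[1,2]$, namely $B_j$ intervals of length $3t_j$ for each generation $j$. For an interval $b$ of generation $j$, let $\varphi_b$ be one full period of a sine with amplitude $\eta_j$ on the last third of $b$, and zero elsewhere. The family $\cP_0$ consists of the densities
\[ f_\xi=f_0\Big(1+\sum_b\xi_b\varphi_b\Big),\qquad\xi_b\in\{-1,1\}.\]
They have median zero and exponential tails and equal $1/6$ on $[-1,1]$. Thus Assumption \ref{ass:centre} holds with common constants.

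The sum $W_j$ of the terms $\xi_b\varphi_b$ in generation $j$ satisfies $\|W_j\|_{L^2}^2=t_j^\gamma/2$ and $\|W_j'\|_{L^2}=2\pi t_j^{-1}\|W_j\|_{L^2}$. As $f_\xi\ge f_0/2$ and $0<\gamma<2$, we get for $0<t\le1$
\begin{equation}\label{eq:rough}
 H(f_\xi,f_\xi(\cdot-t))\lesssim t+\sum_jt_j^{\gamma/2}\min(1,t/t_j)\lesssim t^{\gamma/2}.
\end{equation}
If $t_j\le t<2t_j$ for some $j\ge j_0$, let $E_t$ be the union of the $B_j\lesssim t^{-a}$ supports in generation $j$. On this set $f_\xi(\cdot-t)=1/6$, so $H_{E_t}^2\gtrsim\|W_j\|_{L^2}^2\gtrsim t^\gamma$. For $2t_{j_0}\le t\le1$ take $E_t=[3,3+t]$. Hence $\cP_0\subset\cP(\gamma,a,M)$ for some $M$.

\paragraph{The hypotheses.} Fix $j_1\ge j_0$ and write $\delta=t_{j_1}$. Put $\xi_b=1$ in the generations $j\le j_1$, and let the other signs be independent and uniform. Let $\bar f$ be the density without the generations $j>j_1$. As in \eqref{eq:rough}, $H^2(\bar f,\bar f(\cdot-t))\lesssim t^2\delta^{\gamma-2}$.

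Let $\PP_0$ and $\PP_1$ be the laws of the data, averaged over $\xi$, under $g=0$ and under the function $g_h$ of \eqref{eq:bump}. Let $S=\{i:g_h(x_i)\ne0\}$ and $N=|S|$, so that $N\lesssim nh^d$ when $nh^d\ge1$. Define $\bar\PP_0$ and $\bar\PP_1$ in the same way, except that the errors with index in $S$ are drawn independently from $\bar f$. Then
\begin{equation}\label{eq:first}
 H^2(\bar\PP_0,\bar\PP_1)\lesssim nh^{d+2s}\delta^{\gamma-2}.
\end{equation}

\paragraph{Removing the fine structure.} The total variation distance between $\PP_i$ and $\bar\PP_i$ equals that between the two laws of the error vector. Condition on the errors outside $S$, which have the same law in both cases. The $\varphi_b$ have disjoint supports, so the likelihood factorises and the random signs are conditionally independent. Denote their conditional means by $\bar\xi_b$. For $b$ in generation $j>j_1$ put $\iota_b=\int f_0\varphi_b^2=t_j^\gamma/(12B_j)$. Sums over $b$ now refer to these generations.

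We have $\int f_\xi f_{\xi'}/\bar f=1+\sum_b\xi_b\xi_b'\iota_b$. Let $\xi,\xi'$ be two independent draws from the conditional law of the signs. By Hoeffding's lemma, the $\chi^2$-divergence of the conditional law of $(\eps_i)_{i\in S}$ from $\bar f^{\otimes N}$ satisfies
\[ 1+\chi^2=\E_{\xi,\xi'}\Big(1+\sum_b\xi_b\xi_b'\iota_b\Big)^N\le e^X,\qquad X=N\sum_b\iota_b\bar\xi_b^2+\frac{N^2}2\sum_b\iota_b^2.\]
Let $p_\pm$ be the densities of the errors outside $S$ given $\xi_b=\pm1$. Then
\[ \E\bar\xi_b^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le H^2(p_+,p_-)\le n\int f_0\big(\sqrt{1+\varphi_b}-\sqrt{1-\varphi_b}\big)^2\le2n\iota_b.\]
Consequently
\begin{equation}\label{eq:second}
 \E X\lesssim nN\sum_b\iota_b^2\lesssim n^2h^dj_1^2\delta^{2\gamma+a}.
\end{equation}
The total variation distance between $\PP_i$ and $\bar\PP_i$ is at most $\E[1\wedge(e^X-1)^{1/2}]$, which tends to zero if $\E X$ does.

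\paragraph{Choice of the scales.} Let $h_0=n^{-1/(\gamma s+d)}$, $h=h_0n^{\epsilon_1}$ and $\delta\asymp h_0^sn^{\epsilon_2}$. The bounds \eqref{eq:first} and \eqref{eq:second} have the orders
\[ n^{\epsilon_1(d+2s)-\epsilon_2(2-\gamma)}\qquad\text{and}\qquad h_0^{as-d}\,n^{\epsilon_1d+\epsilon_2(2\gamma+a)}\log^2n.\]
Since $as>d$ and $\gamma<2$, both tend to zero if we choose first $\epsilon_2>0$ and then $\epsilon_1>0$ small enough. The total variation distance between $\PP_0$ and $\PP_1$ then tends to zero, while the two values of $\theta$ differ by $ch^s$. This proves the theorem with $\epsilon=s\epsilon_1$.\qed

\end{document}
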